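# ReserveSelect: Near-Optimal Error for Every Pool of Bounded-Weight Workers through Sequential Selection under a Hard Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing requester must decide which of $N$ workers to hire with a limited budget. The CrowdSelect algorithm of Qiu et al. does this in $O(N\log N)$ time and has exponential error bounds, but these bounds do not say how much accuracy the budget could have bought. In this paper, we answer that question for binary tasks and independent workers whose error rates are known and bounded away from 0 and 1. Costs are arbitrary, each worker can be hired once, and the budget may never be exceeded. For every such pool, we give an explicit formula for the least error of any hiring policy, including policies that read earlier answers before hiring. We also present *ReserveSelect*, a sequential algorithm with running time $O(N\log N)$. Both the formula and the algorithm are within a factor $\exp(O(\min\{k,\sqrt{\ln N}\}))$ of the optimal error probability, where $k$ is the number of distinct error rates. When error rates and costs are uniformly random and the budget is a fixed fraction of the expected total cost, ReserveSelect beats the best committee chosen in advance by a power of $N$, with probability tending to one. We compute this power and show that it is optimal.

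## 1. INTRODUCTION

Crowdsourcing platforms let a requester put one question to many people and combine their answers. Since workers differ in both reliability and price, the accuracy of the result depends on who is hired.

Qiu et al. [15] study this problem for a binary task with budget $B$. Their algorithm, CrowdSelect, ranks the workers by expected weighted margin per unit cost and hires them greedily. Their main theorem [15, Theorem 4.2] gives three bounds on its error, for instance

$$\exp\left(-\frac{\bar a^2(B-c_{\max})^2}{2Nw_{\max}^2}\right),$$

where $\bar a$ is an average of the ranking index, $c_{\max}$ is the largest cost, and $w_{\max}$ is the largest voting weight. Other work gives sharper bounds for a given committee [3, 6, 10]. For sources that can be queried repeatedly, the optimal error exponent and asymptotically optimal query plans are known [5, 7]. These results do not determine the least error that a budget can buy from a given finite pool.

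The goal of this paper is to determine that error and to attain it with the running time of CrowdSelect. We keep the worker model and the hard budget of [15], and our constants depend on an upper bound for the weights. We give the requester one additional freedom: answers already received may be used to choose the next worker.

Our main result (Theorem 4.3) states that the optimal error and the error of our algorithm, *ReserveSelect*, both equal

$$\exp\left(-H-\int_1^H\alpha(s)\,\frac{ds}{s}+O\big(\min\{k,\sqrt{\ln H}\}\big)\right).$$

Here $H=O(N)$ is the value of a fractional knapsack problem, $k$ is the number of distinct error rates, and $\alpha(s)\ge 1/2$ is an explicit nonincreasing function of the pool. The remainder is uniform over all costs and budgets, and it is bounded when $k$ is bounded.

The best committee chosen in advance has error of order $e^{-H}H^{-1/2}$, which corresponds to $\alpha\equiv1/2$. No sharper analysis of CrowdSelect, and no other single-round algorithm, can go below that level. ReserveSelect goes below it by a power of $N$ on uniformly random pools (Corollary 5.2).

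Section 2 outlines the approach, and Section 3 sets up the worker model. Section 4 presents the algorithm and proves the upper and lower bounds. Section 5 compares it with single-round methods. Related work is discussed in Section 6, and Section 7 concludes.

## 2. OVERALL APPROACH

ReserveSelect has two components: *core selection* and *reserve selection*. The core consists of the workers who supply information most cheaply, and it is hired at once. Part of the budget is held back for reserves, whose price per unit of information is close to the marginal price.

Reserves help because a unit of information moves the vote further when it comes from a few accurate workers than when it comes from many weak ones. The algorithm therefore hires accurate workers when the vote is close, and weak workers when one answer has a clear lead.

In a finite pool, this choice is limited by supply and by price differences. When $s$ units of information remain to be bought, a relative premium of about $1/s$ is affordable. The set of usable workers thus widens as the budget runs out, and $\alpha(s)$ measures the value of the choice available at scale $s$. The lower bound shows that a policy gains essentially nothing more by paying larger premiums or by postponing core workers.

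## 3. WORKER MODEL AND ERROR RATE

### 3.1 Overall framework and notations

The true label $Z$ is uniform on $\{-1,1\}$. Worker $i$ costs $c_i>0$ and gives an answer $Y_i\in\{-1,1\}$. Given $Z$, the answers are independent, and $Y_i\ne Z$ with known probability $p_i$. As in [15], we reverse the answers of workers with $p_i>1/2$. We discard workers with $p_i=1/2$. We assume $\sum_ic_i>B$, since otherwise it is optimal to hire everyone.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $w_i=\ln\frac{1-p_i}{p_i}$, $\ a_i=w_i/2$ | Weight and half-weight of worker $i$ |
| $h_i=\ln\cosh a_i=-\ln\big(2\sqrt{p_i(1-p_i)}\big)$ | Chernoff information of worker $i$ |
| $h(S)=\sum_{i\in S}h_i$ | Information of a set $S$ |
| $\lambda_i=a_i^2/(2h_i)$ | Volatility of worker $i$ |
| $\pi_i=c_i/h_i$ | Unit price of worker $i$ |
| $L\ge1$ | Upper bound on all $a_i$ |
| $\bar\lambda=L^2/(2\ln\cosh L)$ | Upper bound on all $\lambda_i$ |

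In Sections 3 and 4, all constants depend only on $L$. This includes $C$ and the constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$.

The function $a^{-2}\ln\cosh a=\int_0^1u\,\frac{\tanh(ua)}{ua}\,du$ decreases strictly from $1/2$. Hence $\lambda_i$ increases strictly with $a_i$, and

$$1<\lambda_i\le\bar\lambda,\qquad h_i\le L,\qquad \cosh(\theta a_i)\ge e^{\theta^2h_i}\quad(0\le\theta\le1).\tag{1}$$

### 3.2 The error of a hiring policy

A *policy* hires distinct workers one at a time, and each choice may depend on the answers received. Its total cost must be at most $B$ for every sequence of answers. Randomized policies are mixtures of deterministic ones, so we consider only the latter.

Let $S$ be the hired set, and let $X=\sum_{i\in S}a_iY_i$ be the *lead*. In Sections 3 and 4, $\mathbb E$ and $\mathbb P$ refer to the auxiliary experiment in which all answers are independent fair signs. The next two lemmas are standard.

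**Lemma 3.1.** *For any policy, the weighted majority vote $\operatorname{sign}(X)$ is an optimal fusion rule. Its error probability is $\frac12\mathbb E\,e^{-h(S)-|X|}$.*

PROOF. Given $Z=z$, worker $i$ answers $y$ with probability $\frac12e^{a_iyz-h_i}$. A complete transcript therefore has probability $2^{-|S|}e^{zX-h(S)}$. The least error is half the sum, over transcripts, of the smaller of these two probabilities. □

**Lemma 3.2.** *A set $S$ chosen in advance has error $\asymp e^{-h(S)}(1+h(S))^{-1/2}$.*

PROOF. Let $\sigma^2=\sum_{i\in S}a_i^2\asymp h(S)$. If $\sigma\le5L$, then $e^{-\sigma}\le\mathbb Ee^{-|X|}\le1$ by Jensen's inequality.

Otherwise we use the Berry–Esseen theorem [16]: the distribution function of $X$ is within $\sum a_i^3/\sigma^3\le L/\sigma$ of that of $N(0,\sigma^2)$. So every unit interval has probability $\lesssim1/\sigma$, while $[-5L,5L]$ has probability at least $(2.4-2)L/\sigma$. Thus $\mathbb Ee^{-|X|}\asymp1/\sigma$. □

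## 4. WORKER SELECTION

We first formulate the problem and define $H$ and $\alpha(s)$ (Section 4.1). We then describe and analyze the algorithm (Section 4.2).

### 4.1 The worker selection problem

**Instance:** Error rates $p_i$, costs $c_i$, and a budget $B$.

**Question:** What is the least error $P^*$ of any policy, and which efficient policy comes close to it?

**Information within budget.** Buy workers in order of increasing unit price, allowing a fraction of the last one, until exactly $B$ is spent. Let $g_i\in[0,1]$ be the fraction of worker $i$ that is bought. Put $H=\sum_ih_ig_i$, and let $\pi$ be the unit price of the first worker with $g_i<1$. Then $g_i=1$ if $\pi_i<\pi$, and $g_i=0$ if $\pi_i>\pi$. This is the optimal fractional knapsack solution, so $h(S)\le H$ for every affordable $S$.

**Choice at scale $s$.** For $s\ge1$, define the *band*

$$\mathcal B(s)=\{i:|\pi_i-\pi|\le\pi/s\}.$$

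Call $s$ *open* if

$$\sum_{i\in\mathcal B(s)}h_ig_i\ge s\qquad\text{and}\qquad\sum_{i\in\mathcal B(s)}h_i(1-g_i)\ge s.$$

For open $s$, put

$$\lambda_+(s)=\max\{\lambda:h(\{i\in\mathcal B(s):\lambda_i\ge\lambda\})\ge s\},$$
$$\lambda_-(s)=\min\{\lambda:h(\{i\in\mathcal B(s):\lambda_i\le\lambda\})\ge s\}.$$

Since $h(\mathcal B(s))\ge2s$, we have $\lambda_-(s)\le\lambda_+(s)$. If $s$ is not open, put $\lambda_\pm(s)=1$.

**The exponent.** For $\alpha\ge1/2$, consider Weber's equation

$$\chi''+\left(2\alpha+\tfrac32-\tfrac{z^2}4\right)\chi=0.\tag{2}$$

Let $z_1(\alpha)$ be the first positive zero of its even solution. Let $z_2(\alpha)$ be the largest zero of the solution that decays at $+\infty$, namely the parabolic cylinder function $D_{2\alpha+1}$.

At $\alpha=1/2$, both solutions are multiples of $(z^2-1)e^{-z^2/4}$, so $z_1=z_2=1$. By Sturm comparison, $z_1$ decreases strictly to 0 and $z_2$ increases as $\alpha$ grows. Both are continuous, because the zeros are simple and locally bounded in $\alpha$. Hence $(z_2/z_1)^2$ has a continuous, strictly increasing inverse

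$$A:[1,\infty)\to[1/2,\infty),\qquad A(1)=1/2.$$

For example, the Hermite polynomial $z^4-6z^2+3$ gives $A(5+2\sqrt6)=3/2$. We define

$$\alpha(s)=A\big(\lambda_+(s)/\lambda_-(s)\big).\tag{3}$$

The open scales form an initial segment of $[1,\infty)$, on which the intervals $[\lambda_-(s),\lambda_+(s)]$ shrink as $s$ grows. So $\alpha(s)$ is nonincreasing. It takes at most $k$ values if the pool has $k$ distinct error rates.

### 4.2 A time efficient solution

#### 4.2.1 Algorithm

Fix a power of two $s_0\ge\max\{24L,t_0\}$, where $t_0$ is the constant of Lemma 4.2 below. If $H<s_0$, the algorithm hires the workers with $g_i=1$ and stops.

Otherwise it builds a *ladder* $s_0<s_1<\dots<s_J$ of powers of two, whose top $s_J$ is the largest power of two not exceeding $H$. Start with $u=s_0$. While $u$ is below the top, let $v>u$ be the first power of two that either equals the top or satisfies

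$$(\alpha(u)-\alpha(v))\log_2(v/u)\ge1.\tag{4}$$

Add $v/2$ and $v$ to the ladder, without repetitions, and set $u=v$.

Let $n$ be the number of indices $j\ge1$ with $\alpha(s_j)>1/2$. By monotonicity, these indices are $1,\dots,n$. Stage $j$ has quota $q_j=s_j/24$ and threshold $b_j=z_1(\alpha(s_j))\sqrt{2\lambda_+(s_j)}$.

**Algorithm 1: ReserveSelect**

1. For $j=1,\dots,n$, reserve two sets $F_j,W_j\subseteq\mathcal B(s_j)$ of workers not yet reserved, each with information in $[q_j,q_j+L]$. Members of $F_j$ have $\lambda_i\ge\lambda_+(s_j)$, and members of $W_j$ have $\lambda_i\le\lambda_-(s_j)$.
2. Set aside $B_0=\pi\sum_{j\le n}q_j(1+1/s_j)$.
3. Sort the unreserved workers by increasing unit price. Hire the longest prefix of cost at most $B-B_0$. This prefix is the *core*.
4. For $j=n,\dots,1$, set $t\leftarrow s_{j-1}+q_j$, and repeat the following while $t\ge s_{j-1}+L$:
   - hire an unused worker $i$ from $F_j$ if $|X|\le b_j\sqrt t$, and from $W_j$ otherwise;
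   - update $X$ and set $t\leftarrow t-h_i$.
5. Return $\operatorname{sign}(X)$, breaking a tie arbitrarily.

#### 4.2.2 Theoretical analysis

We begin with two analytic tools. The first is Barenblatt's self-similar profile [2, 8]. We include its construction because we need uniform constants.

**Lemma 4.1.** *Let $1\le\lambda_-\le\lambda_+\le\bar\lambda$, $\alpha=A(\lambda_+/\lambda_-)$ and $b=z_1(\alpha)\sqrt{2\lambda_+}$. Put $\lambda^*(y)=\lambda_+$ for $|y|\le b$, and $\lambda^*(y)=\lambda_-$ otherwise. There is an even $C^2$ function $f$, smooth away from $\pm b$, such that*

$$\lambda^*f''+\tfrac12yf'+\alpha f=0,\tag{5}$$

*with $f''\le0$ on $[-b,b]$ and $f''\ge0$ elsewhere. Moreover, $f(y)\gtrsim e^{-y^2}$, and $|f^{(r)}(y)|\lesssim e^{-y^2/(5\bar\lambda)}$ for $0\le r\le3$.*

PROOF. Let $\varphi_\nu(z)=e^{-z^2/4}D_\nu(z)$. We use three standard facts [13, Chapter 12]:

- $\varphi_\nu''+z\varphi_\nu'+(\nu+1)\varphi_\nu=0$;
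- $\varphi_\nu'=-\varphi_{\nu+1}$;
- $\varphi_\nu(z)\sim z^\nu e^{-z^2/2}$ as $z\to\infty$, uniformly for bounded $\nu$.

Thus $\varphi=\varphi_{2\alpha-1}$ solves $\varphi''+z\varphi'+2\alpha\varphi=0$. Let $\psi$ be the even solution of this equation with $\psi(0)=1$. Differentiating twice shows that $e^{z^2/4}\psi''$ is an even solution of (2). Also, $e^{z^2/4}\varphi''=D_{2\alpha+1}$.

Since $\psi''(0)<0$, we have $\psi''<0$ on $[0,z_1)$, so $\psi$ decreases there. At $z_1$ the equation gives $2\alpha\psi=-z_1\psi'>0$. Hence $\psi>0$ on $[0,z_1]$. Next, $\varphi''>0$ on $(z_2,\infty)$, and $\varphi$ and $\varphi'$ vanish at infinity. Hence $\varphi>0$ on $[z_2,\infty)$.

By the definition of $A$, we also have $b=z_2\sqrt{2\lambda_-}$. Define

$$f(y)=\begin{cases}\psi\big(y/\sqrt{2\lambda_+}\big),&|y|\le b,\\[2pt] \dfrac{\psi(z_1)}{\varphi(z_2)}\,\varphi\big(|y|/\sqrt{2\lambda_-}\big),&|y|>b.\end{cases}$$

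Both pieces satisfy (5). At $b$ they have the same value and zero second derivative, so (5) forces their first derivatives to agree. The bounds follow from the asymptotics of $\varphi_\nu$ and compactness of the parameter range. □

A *step* is a pair $(a,d)$ with $0<a\le L$ and $\lambda:=a^2/(2d)\in[1,\bar\lambda]$. It moves the lead by $\pm a$ and lowers a clock by $d$. For a function $U(x,t)$, write

$$\Delta U=\tfrac12U(x+a,t-d)+\tfrac12U(x-a,t-d)-U(x,t).$$

The second tool adapts the test functions of Armstrong and Zeitouni [1, Lemmas 3.3–3.5] to steps of unequal duration.

**Lemma 4.2.** *There are constants $\kappa\in(0,1]$ and $t_0\ge L^2$ with the following property. In the setting of Lemma 4.1, define*

$$U_m^\pm(x,t)=t^{-\alpha}\big[(1\mp\rho)f(y)\pm\kappa\rho\operatorname{sech}y\big],\qquad y=\frac x{\sqrt t},\quad\rho=\Big(\frac mt\Big)^{1/4}.$$

*Then, for $t\ge m\ge t_0$ and every step:*

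1. *$\Delta U_m^+\le0$ if $(\lambda-\lambda^*(y))f''(y)\le0$;*
2. *$\Delta U_m^-\ge0$ if $\lambda_-\le\lambda\le\lambda_+$.*

PROOF. Let $U=t^{-\beta}f(y)$ with $\beta\in\{\alpha,\alpha+\frac14\}$. By Taylor's theorem,

$$\Delta U=d(\lambda U_{xx}-U_t)+O\big(a^3\sup|U_{xxx}|+ad\sup|U_{xt}|+d^2\sup|U_{tt}|\big),$$

where the suprema are over $|x'-x|\le a$ and $t-d\le t'\le t$. For $t\ge L^2$, such points satisfy $t'\ge t/2$ and $|x'|/\sqrt{t'}\ge|y|-1$. Each supremum is therefore $O(t^{-\beta-3/2}\operatorname{sech}y)$. Using (5) and $a^2\le2\bar\lambda d$, we get

$$\Delta U=d\,t^{-\beta-1}\big[(\lambda-\lambda^*)f''+(\beta-\alpha)f+O(t^{-1/2}\operatorname{sech}y)\big].\tag{6}$$

Now let $G=t^{-\alpha-1/4}\operatorname{sech}y$. We use the inequalities

$$\operatorname{sech}(u+v)+\operatorname{sech}(u-v)\le2\cosh v\operatorname{sech}u,\qquad \operatorname{sech}((1+\epsilon)y)\le e^{-\epsilon y\tanh y}\operatorname{sech}y.$$

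The first follows from $\cosh(u+v)\cosh(u-v)\ge\cosh^2u$, and the second from convexity of $\ln\cosh$. Since $\sqrt{t/(t-d)}\ge1+d/(2t)$, they give

$$G+\Delta G\le G\exp\Big(\frac dt\big(C-\tfrac12y\tanh y\big)\Big).$$

As $d/t\le1/2$, it follows that $\Delta G\le-(d/t)G$ once $|y|$ exceeds a constant. For the remaining $y$, we have $\Delta G\lesssim(d/t)G$ and $f\gtrsim1$. So, for some constant $C_1\ge1$,

$$\Delta G\le d\,t^{-\alpha-5/4}(C_1f-\operatorname{sech}y).\tag{7}$$

Take $\kappa=1/(4C_1)$. We have $U_m^\pm=t^{-\alpha}f\pm m^{1/4}(\kappa G-t^{-\alpha-1/4}f)$. When (6) and (7) are combined, the multiples of $f$ cancel, leaving

$$\pm\Delta U_m^\pm\le d\,t^{-\alpha-1}\big[\pm(1\mp\rho)(\lambda-\lambda^*)f''-(\kappa\rho-Ct^{-1/2})\operatorname{sech}y\big].$$

Since $t^{-1/4}\le\rho\le1$, a large $t_0$ makes $\kappa\rho\ge Ct^{-1/2}$. This proves part 1. Part 2 follows because $\lambda\in[\lambda_-,\lambda_+]$ implies $(\lambda-\lambda^*)f''\ge0$. □

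We now turn to the algorithm. The first point is that holding reserves costs little information.

**Lemma 4.3.** *For $H\ge s_0$, Algorithm 1 is well defined and never spends more than $B$. With $T=\sum_{j\le n}q_j$, its core has information at least $H-T-n-1-L$.*

PROOF. The case $n=0$ is immediate, so let $n\ge1$. Since $q_j\ge2L$, we have $h(F_j\cup W_j)\le3q_j$. The reserves chosen before index $j$ hold at most $3\sum_{l<j}q_l\le3q_j$ information. The two eligible classes at scale $s_j$ are disjoint, and each holds at least $24q_j$. So line 1 can be carried out.

Stage $j$ buys information in $(q_j-L,q_j]$, at unit price at most $\pi(1+1/s_j)$. Before each hire it has bought less than $q_j$, so neither of its reserves is empty. The stages together cost at most $B_0$.

Put $s=s_n$. Then $T\le s/12$ and $B_0=\pi(T+n/24)\le2\pi T$. We modify the fractional solution $g$ in two moves.

First, set its reserved coordinates to zero. The reserves cost at most $3B_0$, so the resulting cost is within $2B_0\le4\pi T$ of $B-B_0$.

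Second, adjust the unreserved coordinates in $\mathcal B(s)$ until the cost is exactly $B-B_0$. This is possible: since $s$ is open, at least $s-3T\ge9T$ units of information can be added or removed, and each costs at least $\pi/2$. At most $8T\le s$ units are changed. In particular, $B_0\le B$.

Consider the surplus $\sum_i(h_i-c_i/\pi)g_i$, which initially equals $H-B/\pi$. A unit of information in $\mathcal B(s_j)$ carries surplus at most $1/s_j$ in absolute value. So the two moves change the surplus by at most $n/8$ and $1$, respectively. The modified solution therefore has information at least

$$H-B_0/\pi-n/8-1\ge H-T-n-1.$$

The core is the optimal fractional solution on the unreserved workers with budget $B-B_0$, less at most one worker. □

**Theorem 4.1.** *For $H\ge s_0$, the error $P_{\rm RS}$ of ReserveSelect satisfies*

$$P_{\rm RS}\le C^{J+1}e^{-H}\prod_{j=1}^J\Big(\frac{s_{j-1}}{s_j}\Big)^{\alpha(s_j)}.$$

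PROOF. For $t\ge m$ we have

$$\kappa(m/t)^{1/4}\,t^{-\alpha}\operatorname{sech}y\le U_m^+(x,t)\lesssim t^{-\alpha}\operatorname{sech}y.\tag{8}$$

Let $X_n$ be the lead after the core has answered, and let $X_{j-1}$ be the lead after stage $j$. Put $M_j=\mathbb E\operatorname{sech}(X_j/\sqrt{s_j})$.

For the core, apply Lemma 4.2(1) with $\lambda_\pm=1$, $m=s_n$ and steps $(a_i,a_i^2/2)$. Start the clock at $s_n+\sum_{\rm core}a_i^2/2$, so that it ends at $s_n$. The starting value is at least $H$, by (1), Lemma 4.3 and $s_n\ge T+n+1+L$. Thus (8) gives

$$M_n\lesssim(s_n/H)^{1/2}\le\prod_{j>n}(s_{j-1}/s_j)^{\alpha(s_j)}.$$

For stage $j$, use $\lambda_\pm(s_j)$, $m=s_{j-1}$ and steps $(a_i,h_i)$. The algorithm chooses $\lambda_i\ge\lambda_+$ on $|y|\le b_j$, where $f''\le0$. It chooses $\lambda_i\le\lambda_-$ elsewhere, where $f''\ge0$. So $U_m^+$ is a supermartingale. The clock starts in $[s_j/24,s_j]$ and ends in $[s_{j-1},s_{j-1}+L)$. Optional stopping and (8) give

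$$M_{j-1}\lesssim(s_{j-1}/s_j)^{\alpha(s_j)}M_j.$$

Finally, $\mathbb Ee^{-|X_0|}\le M_0$, and every run buys information at least $H-(n+1)(L+1)$. Lemma 3.1 completes the proof. □

For the lower bound, fix any policy and view it as a finite decision tree. At a node with hired set $S$ and lead $X$, define:

- $t=H-h(S)\ge0$, the information not yet bought;
- $R$, the *regret*, which is the least value of $t$ among the leaves at or below the node;
- $V=\mathbb E[e^{t_{\rm leaf}-|X_{\rm leaf}|}\mid\text{node}]$.

Along a path, $t$ decreases and $R$ does not decrease. At a leaf, $R=t$. By Lemma 3.1, the error of the policy is at least $\frac12e^{-H}V(\text{root})$.

The policy may hire workers with volatility outside $[\lambda_-(s),\lambda_+(s)]$, so Lemma 4.2(2) does not apply to the clock $t$. The next lemma supplies a clock to which it does apply. The final reading of this clock is controlled by the regret.

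**Lemma 4.4.** *Fix $s\ge1$. Let $\tilde\lambda_i$ be the point of $[\lambda_-(s),\lambda_+(s)]$ nearest to $\lambda_i$. Put $d_i=a_i^2/(2\tilde\lambda_i)$ and $\tau=\sum_id_ig_i-\sum_{i\in S}d_i$. At every node,*

$$(t-R)/\bar\lambda-4\bar\lambda s(1+R)\le\tau\le\bar\lambda t+4\bar\lambda s(1+R).$$

PROOF. First consider a leaf, and let $x_i$ be the indicator of $i\in S$. Every product $(\pi_i-\pi)(x_i-g_i)$ is nonnegative, so

$$\sum_ih_i\Big|\frac{\pi_i}\pi-1\Big|\,|x_i-g_i|=\frac{\sum_{i\in S}c_i-B}{\pi}+t\le t.$$

Hence $\sum_{i\notin\mathcal B(s)}h_i|x_i-g_i|\le st$. We claim that

$$\sum_{i:\,d_i\ne h_i}h_i|x_i-g_i|\le3s(1+t).\tag{9}$$

If $s$ is open, the band workers with $d_i\ne h_i$ hold less than $2s$ information, by the definition of $\lambda_\pm(s)$. This gives (9). If $s$ is not open, one of $\sum_ih_i(x_i-g_i)^+$ and $\sum_ih_i(g_i-x_i)^+$ is at most $s+st$. These two sums differ by $t$, which again gives (9).

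Since $|d_i-h_i|\le\bar\lambda h_i$, at a leaf we obtain

$$|\tau|\le t+3\bar\lambda s(1+t)\le4\bar\lambda s(1+t).$$

From a general node, follow a path to a leaf that attains $R$. The workers on this path hold $t-R$ information, and $1/\bar\lambda\le d_i/h_i\le\bar\lambda$. The lemma follows. □

Call a node *balanced* if $|X|\le L$, or if it is a leaf with $|X|\le t/2$. The following lemma lets us restart the argument from a balanced node whenever the clock changes.

**Lemma 4.5.** *From a node with $t>0$ and $|X|+\sqrt t\le t/2$, a balanced node is reached with $\mathbb P$-probability at least $\frac14e^{-3X^2/t}$.*

PROOF. By symmetry of the argument, assume $X>L$. Put $\theta=2(X+\sqrt t)/t\le1$. Let $(X',t')$ be the running state, stopped at the first balanced node or leaf. Steps have size at most $L$, so $X'$ stays positive. By (1), the process $\exp(-\theta X'-\theta^2(t-t'))$ is a submartingale, and it is at most 1.

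At an unbalanced leaf, $X'>t'/2$. There the process is at most $e^{-\theta^2t/2}\le e^{-\theta X-2}$. By optional stopping, the required probability is at least $(1-e^{-2})e^{-\theta X}$. Finally, $\theta X\le3X^2/t+1$. □

**Theorem 4.2.** *For $H\ge s_0$, every policy, with any fusion rule, has error at least*

$$C^{-(J+1)}e^{-H}\prod_{j=1}^J\Big(\frac{s_{j-1}}{s_j}\Big)^{\alpha(s_{j-1})}.$$

PROOF. Let $\Phi_j\le1$ be the product of the first $j$ factors. We find constants $K\ge2$, $\gamma>0$ and $\eta\in(0,1)$ such that, for $j=0,\dots,J$,

$$V\ge\eta^{j+1}\Phi_j(1+R)^\gamma\quad\text{at every balanced node with }t\le Ks_j(1+R).\tag{10}$$

The root is balanced and has $t=H<2s_J$, so (10) implies the theorem. A leaf with $|X|\le t/2$ has $V\ge e^{R/2}$ and satisfies (10) for small $\eta$. It remains to treat nodes with $|X|\le L$, by induction on $j$.

*Base case.* The remaining change in the lead has mean zero and variance at most $2\bar\lambda t$. By Jensen's inequality,

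$$V\ge\exp\Big(R-L-\sqrt{2\bar\lambda Ks_0(1+R)}\Big)\gtrsim(1+R)^\gamma.$$

*Inductive step.* Put $s=s_{j-1}$ and $\alpha=\alpha(s)$, and use the clock $\tau$ of Lemma 4.4. Call a node *early* if $t>Ks(1+R)$. Leaves are never early.

If the given node is not early, the induction hypothesis already gives (10). Otherwise, write $X,t,\tau,R$ for its values and put $m=t_0s(1+R)$. Run the policy to the first node that is not early, and denote the values there by primes.

For large $K$, Lemma 4.4 shows that the ratio of the two clocks lies in $[1/(2\bar\lambda),2\bar\lambda]$ at every early node. One step changes each clock by at most $L^2$. So, for large $K$, the ratio lies in $[1/(3\bar\lambda),3\bar\lambda]$ throughout the run, including its last node, and the $\tau$-clock stays above $Km/(3\bar\lambda t_0)\ge m$.

By Lemma 4.2(2), with parameters $\lambda_\pm(s)$ and steps $(a_i,d_i)$, the function $U_m^-$ of the lead and the $\tau$-clock is a submartingale. At the start, $|X|/\sqrt\tau\le1$ and $m/\tau\le3\bar\lambda t_0/K$. So for large $K$ its initial value is $\gtrsim\tau^{-\alpha}$. Its final value is $\lesssim m^{-\alpha}$. Since $\tau\le3\bar\lambda Ks_j(1+R)$, optional stopping yields

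$$\mathbb P\big(U_m^-(X',\tau')>0\big)\gtrsim(m/\tau)^\alpha\gtrsim(s_{j-1}/s_j)^\alpha.\tag{11}$$

On this event, $2f(y')>\kappa(m/\tau')^{1/4}\operatorname{sech}y'$, where $y'=X'/\sqrt{\tau'}$. The Gaussian decay of $f$ then gives

$$X'^2/t'\le C_2\big(1+\ln(\tau'/m)\big),\tag{12}$$

where $C_2$ does not depend on $K$. We have $\tau'/m\le3\bar\lambda t'$ and $t'\ge K-L$. So for large $K$, (12) implies $|X'|+\sqrt{t'}\le t'/2$. We now fix $K$ and put $\gamma=3C_2$.

The last node is not early, so $\tau'/m\le3\bar\lambda K(1+R')/(1+R)$. By (12) and Lemma 4.5, a balanced node is reached from it with probability

$$\gtrsim\Big(\frac{1+R}{1+R'}\Big)^\gamma.$$

That balanced node is not early either, and its regret is at least $R'$. By induction, its value is at least $\eta^j\Phi_{j-1}(1+R')^\gamma$. The factors involving $R'$ cancel, so

$$V'\gtrsim\eta^j\Phi_{j-1}(1+R)^\gamma$$

on the event in (11). Multiplying by (11) gives $V\gtrsim\eta^j\Phi_j(1+R)^\gamma$. The implied constant depends on neither $j$ nor $\eta$, so a small $\eta$ closes the induction. □

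The ladder was chosen so that the two bounds meet. This gives the main result.

**Theorem 4.3.** *Consider any pool with $a_i\le L$ and $k$ distinct error rates, any positive costs, and any budget $B<\sum_ic_i$ with $H\ge2$. Then both $P=P^*$ and $P=P_{\rm RS}$ satisfy*

$$\left|\ln P+H+\int_1^H\alpha(s)\frac{ds}s\right|\le C\min\{k,\sqrt{\ln H}\},$$

*where $C$ depends only on $L$. In particular, $P_{\rm RS}\le e^{2C\min\{k,\sqrt{\ln H}\}}P^*$.*

PROOF. If $H<s_0$, Lemma 3.1 and Jensen's inequality give $P^*\ge\frac12\exp(-H-\sqrt{2\bar\lambda H})$, so all terms are bounded. Assume $H\ge s_0$.

Suppose that the construction of the ladder has $r$ rounds. In a round, write $\delta=\alpha(u)-\alpha(v)$ and $\ell=\log_2(v/u)$. Every round except possibly the last satisfies (4). So $r\le k$, and by the Cauchy–Schwarz inequality,

$$r-1\le\sum\sqrt{\delta\ell}\le\sqrt{A(\bar\lambda)\log_2H}.$$

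Hence $J\le2r=O(\min\{k,\sqrt{\ln H}\})$.

Each product $(\alpha(s_{j-1})-\alpha(s_j))\log_2(s_j/s_{j-1})$ is bounded. On $[u,v/2]$ it is below 1, by minimality of $v$. On $[v/2,v]$ it is at most $A(\bar\lambda)$. So the products in Theorems 4.1 and 4.2 differ by a factor $e^{O(J)}$. By monotonicity of $\alpha$, the number $\exp(-\int_{s_0}^{s_J}\alpha(s)\,ds/s)$ lies between them. The ranges $[1,s_0]$ and $[s_J,H]$ contribute $O(1)$ to the integral. □

#### 4.2.3 Complexity of the selection algorithm

We count real arithmetic and elementary functions at unit cost. We do the same for the $O(\log N)$ evaluations of the fixed functions $A$ and $z_1$.

First, sorting the workers by unit price and by volatility takes $O(N\log N)$ time. Second, $H\le LN$, so the ladder needs $\lambda_\pm(s)$ at only $O(\log N)$ powers of two. Each takes one pass through the sorted list, as does each reserve and the core. Third, each sequential hire takes constant time. The total is $O(N\log N)$, as for CrowdSelect.

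## 5. ANALYTICAL VALIDATION

### 5.1 Baseline methods comparison

Let $P_{\rm fix}$ be the least error of an affordable set chosen in advance. This is the optimum of the selection problem posed in [15]. Every valid error bound for CrowdSelect, or for any other single-round method, is at least $P_{\rm fix}$.

**Corollary 5.1.** *Under the assumptions of Theorem 4.3, $P_{\rm fix}\asymp e^{-H}H^{-1/2}$. For both $P=P^*$ and $P=P_{\rm RS}$,*

$$\ln\frac{P_{\rm fix}}P=\int_1^H\Big(\alpha(s)-\frac12\Big)\frac{ds}s+O\big(\min\{k,\sqrt{\ln H}\}\big).$$

PROOF. Every affordable set has information at most $H$, and $\{i:g_i=1\}$ has at least $H-L$. Apply Lemma 3.2 and Theorem 4.3. □

When the integral is no larger than the remainder, we claim no gain over $P_{\rm fix}$.

To compare with the earlier bounds directly, let $\phi=\sum_{i\in S}w_i(1-2p_i)=\sum_{i\in S}2a_i\tanh a_i$ for an affordable set $S$. The McDiarmid exponent of [15, Theorem 4.1] is $\phi^2/(2\sum_{i\in S}w_i^2)$, and the exponent of [3] is $\phi/4$. Since $\tanh a\le a$ and $\frac12a\tanh a\le\ln\cosh a$,

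$$\frac{\phi^2}{2\sum_{i\in S}w_i^2}\le\frac\phi4\le h(S)\le H.$$

CrowdSelect can also lose in the exponent through its ranking. Suppose that two classes are in ample supply, with $(p,c)=(0.4,1)$ and $(p,c)=(0.01,56)$. CrowdSelect prefers the first class and obtains an exponent of about $0.0204B$. ReserveSelect obtains $H\approx0.0288B$.

### 5.2 Random pools

We next show that the gain over $P_{\rm fix}$ needs no ties between unit prices.

Fix $0<p'<p''<1/2$, $0<c'<c''$ and $0<\mu<(c'+c'')/2$. Draw the pairs $(p_i,c_i)$ independently and uniformly from $[p',p'']\times[c',c'']$, and let $B=\mu N$. Write $h(p)$ and $\lambda(p)$ for the information and volatility at error rate $p$. Let $\pi_0$ be the price at which the mean of $c_i\mathbf 1\{\pi_i\le\pi_0\}$ equals $\mu$, and put

$$I=\{p\in[p',p'']:c'\le\pi_0h(p)\le c''\},\qquad\Lambda=\frac{\max_I\lambda}{\min_I\lambda}.$$

The price $\pi_0$ lies strictly between the extreme possible unit prices. So $I$ is an interval of positive length, and $\Lambda>1$.

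**Corollary 5.2.** *For both $P=P^*$ and $P=P_{\rm RS}$, as $N\to\infty$,*

$$\frac{\ln(P_{\rm fix}/P)}{\ln N}\longrightarrow\frac{A(\Lambda)}2-\frac14>0\qquad\text{in probability.}$$

PROOF. All estimates below hold in probability. By the law of large numbers, $\pi\to\pi_0$ and $H=\Theta(N)$. Uniformly over axis-parallel rectangles in the coordinates $(p_i,\pi_i)$, the number of workers in a rectangle is within $O(\sqrt N)$ of its mean [9]. Fix $\epsilon\in(0,1/4)$ and consider three scales.

At $s=N^{1/2+\epsilon}$, the band contains $O(\sqrt N)$ workers. So $s$ is not open, and $\alpha(s)=1/2$.

At $s=N^{1/2-\epsilon}$, take any fixed closed interval of positive length in the interior of $I$. On each side of the price $\pi$, the band contains $\Theta(N^{1/2+\epsilon})$ workers with error rates in this interval. So $s$ is open. Taking such intervals near the two ends of $I$ gives $\alpha(s)\ge A(\Lambda)-o(1)$.

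At $s=N^\epsilon$, every worker in the band has error rate within $o(1)$ of $I$. So $\alpha(s)\le A(\Lambda)+o(1)$.

Since $\alpha$ is bounded and nonincreasing, the integral in Corollary 5.1 equals

$$\Big(\tfrac12\big(A(\Lambda)-\tfrac12\big)+O(\epsilon)+o(1)\Big)\ln N.$$

Letting $\epsilon\to0$ proves the claim. □

## 6. RELATED WORK

The optimality of log-odds weights goes back to Nitzan and Paroush [14]. Berend and Kontorovich [3] and Kontorovich and Avital [10] bounded the error of this rule for a given committee. Gao et al. [6] identified the Chernoff information as the exact error exponent in crowdsourcing. Budgeted choice of a committee was studied by Cao et al. [4], Zheng et al. [18], Li and Liu [11], and Qiu et al. [15]. Recently, Dean et al. [5] showed that a Chernoff surrogate gives non-adaptive query plans of asymptotically optimal cost when sources can be queried repeatedly. In all of these selection methods, the choice is made before any answer is seen.

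On the adaptive side, Hayashi [7] proved that feedback does not improve the Chernoff exponent for a fixed number of repeatable experiments. This agrees with the term $-H$ in Theorem 4.3. Tests with a variable sample size can have larger exponents [12], but they do not respect a hard budget. Switching between inputs of equal mean information and different variance is the idea behind the timid/bold feedback codes of Wagner et al. [17].

The closest work to ours in method is by Armstrong and Zeitouni [1]. Under regularity and reachability assumptions, they determine up to constants the extreme probabilities that a controlled martingale ends near the origin. Their set of controls is fixed, and each control may be used any number of times at no cost. Lemma 4.2 follows their construction, while the exponent $A$ and the profile $f$ come from the Barenblatt equation [2, 8]. We claim no novelty for these ingredients. Nor do we claim it for the power law with inexhaustible classes of exactly equal unit price, which is essentially their setting after the change of measure in Lemma 3.1.

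Our contribution is the treatment of arbitrary finite pools, in which each control has its own price and can be used only once. It consists of the scale-dependent exponent (3), the reserve construction, and the matching lower bound based on changing clocks and regret.

## 7. CONCLUSION

We presented ReserveSelect, a sequential selection algorithm with the hard budget and running time of CrowdSelect. For every pool with known error rates and bounded weights, its error is within a factor $\exp(O(\sqrt{\ln H}))$ of the best achievable by any policy. The factor is constant when the number of distinct error rates is bounded.

Several questions remain. We do not know whether a constant factor can be achieved efficiently for all such pools. Our constants depend on $L$ and have not been optimized, so the gain over single-round selection is asymptotic and may be small at practical sizes. Extensions to estimated error rates and to non-binary tasks are also left open.
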